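# On convex quadratic underestimators for quadratic functions with few convex directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much is lost when the convex envelope of a quadratic function over a polytope is replaced by a single convex quadratic underestimator. The loss is measured by the ratio between their maximum errors. We prove that it is bounded in terms of the number $p$ of positive eigenvalues of the Hessian alone, whatever the dimension and the number of vertices. Its worst-case order is $p$ over general polytopes and $\log p$ over boxes. The result for boxes rests on an extension of Nesterov's $\pi/2$ theorem to indefinite forms: the semidefinite bound for the minimum of a quadratic form over $[-1,1]^n$ is correct within a factor $(2+o(1))\ln p$, and the constant 2 is sharp. Over boxes we also bound the ratio between the error volumes, whose worst case is $p^2$ up to a logarithmic factor. Finally, for the underestimators of Locatelli and Schoen, which are quadratic in the barycentric coordinates, we show that the worst-case ratio of maximum errors is $O(p/\log^2 p)$ and $\Omega(p/\log^{21}p)$.

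KEYWORDS: convex envelopes, convex underestimators, semidefinite programming, inertia, Grothendieck-type inequalities.

## 1 Introduction

Branch-and-bound methods for nonconvex problems need convex underestimators which are both tight and easy to handle. The tightest one is the convex envelope, and for quadratic functions it is well understood in low dimension. The bilinear term is treated over rectangles in [22], over some triangles in [19] and over possibly nonconvex polygons in [15]. In [4] all quadratic functions over triangulated polytopes of dimension at most three are covered. In higher dimension the envelope is intractable, and it is common to use a convex quadratic function instead. Examples are the diagonal perturbations of the $\alpha$BB method [1] and the d.c. decompositions of [9]; see [3] for dominance relations among such relaxations.

In [20] Locatelli and Schoen ask for underestimators which are simple to compute, have a simple form and stay close to the function. They propose Quadratic Convex Underestimators (QCUs). The function is written in the barycentric coordinates of the polytope, underestimated there by a convex quadratic function through a semidefinite program, and brought back to the original space by partial minimization. No bound is given on the error of the result. This leaves a basic question: how does the error of the best quadratic underestimator compare with that of the convex envelope?

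The known results which bear on this question depend on the dimension or on the geometry of the region, unless the function has a special structure. Over the box $[-1,1]^n$, the semidefinite bound for the minimum of a quadratic form is correct within a factor $\pi/2$ for concave forms [24]. For general forms the factor is $O(\log n)$ [11, 23], and this order is attained [2, 23]. In [2] it is also related to the sparsity pattern. In [8] the gap of the McCormick relaxation of a bilinear function is shown to exceed that of the convex hull by a factor of order $\sqrt n$ in the worst case. In [7] quadratic optimization over symmetric convex bodies is related to their type 2 constant, which grows with the dimension for boxes and cross-polytopes. By duality, the construction in [5] gives a loss of order $\sqrt n$ over simplices.

We show that the dimension can be replaced by the number $p$ of *positive* eigenvalues of the Hessian. The number of negative eigenvalues, which is the usual parameter in nonconvex quadratic programming [25], is left unrestricted. The worst-case ratios with respect to the convex envelope are as follows.

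- Over general polytopes, the ratio of maximum errors for convex quadratic underestimators is $\Theta(p)$.
- Over boxes and zonotopes it is $\Theta(\log p)$. Over boxes a diagonal perturbation attains this order.
- Over boxes, the ratio of error volumes is $\Omega(p^2)$ and $O(p^2\log p)$.
- For the QCUs of [20] over general polytopes, the ratio of maximum errors is $\Omega(p/\log^{21}p)$ and $O(p/\log^2p)$.

So the passage to barycentric coordinates strictly improves the worst-case order, but only by a power of $\log p$. We do not determine that power. All the underestimators come from semidefinite programs. Their size is polynomial in the dimension and in the number of vertices (of generators, for boxes and zonotopes).

Section 2 contains the lemma on which all the upper bounds rest. General polytopes are treated in Section 3, boxes in Section 4 and the QCUs of [20] in Section 5.

## 2 Removing the convex directions

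Throughout the paper $P\subset\mathbb R^n$ is a full-dimensional polytope with vertices $v_1,\dots,v_t$, and

$$f(x)=\psi(x)+c^Tx+c_0,\qquad \psi(x)=x^THx,$$

where the symmetric matrix $H$ has at most $p\ge1$ positive eigenvalues. The convex envelope of $f$ over $P$ is denoted by $CE_{f,P}$. For an underestimator $g$ of $f$ over $P$ we set

$$\operatorname{err}(g)=\sup_{x\in P}\,[f(x)-g(x)],\qquad \gamma=\operatorname{err}(CE_{f,P}).$$

Every convex underestimator has error at least $\gamma$.

We write $A\bullet B$ for the trace inner product, $A^+$ for the pseudoinverse and $\mathbb E$ for expectation. The symbol $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix. The sum and the maximum of the absolute values of the entries are $|\cdot|_1$ and $|\cdot|_\infty$.

Both $\gamma$ and the error of a quadratic underestimator can be estimated along chords of $P$.

**Lemma 2.1** *Let $\delta=\max\{-\psi(u): u\in P-P\}$.*

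1. *We have $\delta/4\le\gamma\le\delta/2$.*
2. *If $g$ is a convex quadratic underestimator of $f$ over $P$, then $H=S+R$, where $S\succeq O$ and $|u^TRu|\le4\operatorname{err}(g)$ for all $u\in P-P$.*

*Proof.* By the description of the envelope through convex combinations,

$$f(x)-CE_{f,P}(x)=\max\{-\mathbb E\,\psi(\xi-x):\ \xi\text{ a random point of }P,\ \mathbb E\,\xi=x\}.\tag{1}$$

If $\xi'$ is an independent copy of $\xi$, then $\mathbb E\,\psi(\xi-x)=\frac12\mathbb E\,\psi(\xi-\xi')\ge-\delta/2$. Choosing with equal probabilities the endpoints of a chord which attains $\delta$ gives $\gamma\ge\delta/4$.

For Point 2, let $S$ and $R$ be the matrices of the quadratic parts of $g$ and of $r=f-g$. For $u=x-x'$ with $x,x'\in P$ we have $u^TRu=2r(x)+2r(x')-4r((x+x')/2)$, and $0\le r\le\operatorname{err}(g)$ over $P$. □

Rounding a semidefinite solution $X$ typically produces a random vector whose second moment matrix is $X$ plus a semidefinite noise term. The noise does no harm when $\psi$ is concave, and this is the mechanism of [24]. For indefinite $\psi$ its effect can be arbitrarily large, because the positive eigenvalues are not bounded. The next lemma removes the harmful part of the noise exactly. That part has rank at most $p$, so the cost of removing it does not depend on $n$. The factor $\sqrt p$ arises as in the Kadec–Snobar bound on projections [16].

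**Lemma 2.2** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, and let $\delta\ge0$ satisfy $\psi(u)\ge-\delta\|u\|^2$ for all $u$. Let $\xi$ be a random vector with finite second moment matrix $\Sigma=\mathbb E\,\xi\xi^T$. Let $O\preceq X\preceq\Sigma$ and*

$$\sigma^2=\max\{a^T(\Sigma-X)a:\ \|a\|_*\le1\}.$$

*Then*

$$-H\bullet X\le\delta\left(\sqrt{\mathbb E\|\xi\|^2}+\sigma\sqrt p\right)^2\le\delta\,(1+\sqrt p)^2\,\mathbb E\|\xi\|^2.\tag{2}$$

*Proof.* Put $R=\Sigma-X$. The matrix $R^{1/2}HR^{1/2}$ has $r\le p$ positive eigenvalues. Let the columns of $Q\in\mathbb R^{n\times r}$ be corresponding orthonormal eigenvectors, and let $M=R^{1/2}Q$. Then

$$MM^T\preceq R\preceq\Sigma,\qquad H\bullet(R-MM^T)\le0 .$$

The first relation implies $\Sigma\Sigma^+M=M$ and $M^T\Sigma^+M\preceq I$. Let $\omega$ be a centered Gaussian vector, independent of $\xi$, with covariance $I-M^T\Sigma^+M$. Define

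$$\zeta=M^T\Sigma^+\xi+\omega,\qquad \xi'=\xi-M\zeta .$$

Then $\mathbb E\,\zeta\zeta^T=I_r$ and $\mathbb E\,\xi\zeta^T=M$. Hence $\mathbb E\,\xi'\xi'^T=\Sigma-MM^T=X+(R-MM^T)$, and

$$-H\bullet X\le-\mathbb E\,\psi(\xi')\le\delta\,\mathbb E\|\xi'\|^2 .$$

For $\|a\|_*\le1$ we have $|M^Ta|^2\le a^TRa\le\sigma^2$. Therefore $\|M\zeta\|\le\sigma|\zeta|$ and $\mathbb E\|M\zeta\|^2\le\sigma^2p$. Minkowski's inequality now gives the first bound in (2). The second follows from $\sigma^2\le\max_{\|a\|_*\le1}\mathbb E(a^T\xi)^2\le\mathbb E\|\xi\|^2$. □

## 3 Convex quadratic underestimators over polytopes

We start with underestimators which are quadratic in the original variables. Consider the semidefinite program

$$\min\{\eta:\ G\succeq O,\ \ H+G\succeq O,\ \ (v_i-v_j)^TG(v_i-v_j)\le\eta\ \ \forall\, i<j\}.\tag{3}$$

**Theorem 3.1** *An optimal solution of (3) yields a convex quadratic underestimator $g$ of $f$ over $P$ with*

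$$\operatorname{err}(g)\le2(1+\sqrt p)^2\,\gamma .$$

*Proof.* The dual of (3) is

$$\max\Big\{-H\bullet X:\ O\preceq X\preceq\sum_{i<j}\mu_{ij}(v_i-v_j)(v_i-v_j)^T,\ \ \mu\ge0,\ \ \sum_{i<j}\mu_{ij}=1\Big\}.$$

Both problems are strictly feasible, so their values are equal and attained. Apply Lemma 2.2 with the norm whose unit ball is $P-P$, with $\delta$ as in Lemma 2.1, and with $\xi=v_i-v_j$ with probability $\mu_{ij}$. It shows that an optimal pair $(G,\eta)$ has $\eta\le(1+\sqrt p)^2\delta$.

The set $G^{1/2}P$ has diameter at most $\sqrt\eta$. By Jung's theorem it lies in a ball of radius $\sqrt{\eta/2}$, with center $z$, say. The function

$$g(x)=f(x)+|G^{1/2}x-z|^2-\eta/2$$

is convex, and $0\le f-g\le\eta/2$ over $P$. The result follows from $\delta\le4\gamma$. □

A nonconvex bivariate quadratic function has at most one positive eigenvalue. In the setting of [20] the loss is therefore at most 8, for every polygon. The following example shows that errors cannot be compared point by point.

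**Example 3.1** Let $f(x,y)=xy$ over the triangle $T$ with vertices $(0,0)$, $(0,1)$, $(1,1)$, as in [20, Example 4.1]. The envelope is $x^2/(1+x-y)$, see [19], and

$$f-CE_{f,T}=\frac{x(1-y)(y-x)}{1+x-y}$$

has maximum $1/16$. For $g=\frac14(x+y)^2+\frac14(x-y)$ we get $f-g=\frac14(y-x)(1+x-y)$, whose maximum is also $1/16$. However, $f-CE_{f,T}$ vanishes on all three edges, and no nonzero quadratic function does so. Hence no convex quadratic underestimator has an error bounded pointwise by a multiple of that of the envelope.

The linear growth in Theorem 3.1 cannot be avoided.

**Theorem 3.2** *There is an absolute constant $c_1>0$ with the following property. For every large $p$ there are a polytope $P$, whose dimension and number of vertices are $O(p)$, and a quadratic function $f$ with at most $p$ positive eigenvalues, such that every convex quadratic underestimator satisfies $\operatorname{err}(g)\ge c_1p\,\gamma>0$.*

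*Proof.* Let $n=Cp$, where the integer constant $C$ is fixed below, and let $\varepsilon=2/\sqrt C$. Let $G,G'$ be $p\times n$ matrices with independent $N(0,1/p)$ entries, and let $\Gamma=[G\ \ G']$. With probability tending to one as $p\to\infty$, the following two properties hold.

- All singular values of $G$ and $G'$ lie between $(1-\varepsilon)\sqrt C$ and $(1+\varepsilon)\sqrt C$, see [12].
- We have $\frac12|u|\le|\Gamma u|\le\frac32|u|$ for all $u$ with at most $k=\lfloor c'p\rfloor$ nonzero entries, where $c'>0$ depends only on $C$, see [6].

Fix such matrices. Split an arbitrary $u\in\mathbb R^{2n}$ into blocks $u^0,u^1,\dots$ of $k$ entries, in order of decreasing absolute value. Then $\sum_{j\ge1}|u^j|\le|u|_1/\sqrt k$, and the second property gives

$$|\Gamma u|\ge\tfrac12|u|-2|u|_1/\sqrt k.\tag{4}$$

Let $W=G^+G'$. This matrix has rank at most $p$ and satisfies $GW=G'$ and $|W|\le\rho=(1+\varepsilon)/(1-\varepsilon)$. For large $C$ we have $\rho^2\le2$. Define

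$$P=\operatorname{conv}\{\pm e_i,\ \pm We_i:\ i=1,\dots,n\},\qquad f(x)=24|Gx|^2-|x|^2 .$$

Then $f$ has at most $p$ positive eigenvalues. It is not convex, so $\gamma>0$.

Every $x\in P$ can be written as $a+Wb$, where $u=(a,b)$ has $|u|_1\le1$. Here $Gx=\Gamma u$, so by (4)

$$|x|^2\le3|u|^2\le24|Gx|^2+96/k .$$

Since $P-P=2P$, Lemma 2.1 gives $\gamma\le192/k$.

Now let $X=I-\rho^{-2}WW^T\succeq O$. We have $\operatorname{tr}X\ge n-p$ and

$$\operatorname{tr}(GXG^T)=\operatorname{tr}(GG^T)-\rho^{-2}\operatorname{tr}(G'G'^T)\le n\left[(1+\varepsilon)^2-\rho^{-2}(1-\varepsilon)^2\right].$$

The bracket tends to zero with $\varepsilon$, so we can fix $C$ such that $H\bullet X\le-n/2$.

Given $g$, write $H=S+R$ as in Lemma 2.1. Then $|x^TRx|\le\operatorname{err}(g)$ for $x\in P$, and

$$-\frac n2\ge R\bullet X=\sum_{i=1}^n\left[e_i^TRe_i-\rho^{-2}(We_i)^TR(We_i)\right]\ge-2n\operatorname{err}(g).$$

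Thus $\operatorname{err}(g)\ge1/4\ge k\gamma/768$. □

## 4 Convex quadratic underestimators over boxes

Over a box the rounding noise can be made small, and the first bound in (2) becomes much stronger than the second. After an affine change of variables the box is $B=[-1,1]^n$. We set

$$\mu(H)=\max_{y\in B}\,[-\psi(y)],\qquad \nu(H)=\max\{-H\bullet X:\ X\succeq O,\ X_{ii}\le1\ \ \forall\, i\},$$

and

$$\kappa(p)=\left(1+\Big(1+\frac1p\Big)\sqrt{2\ln(p+1)}\right)^2=(2+o(1))\ln p .$$

The proof of the next theorem combines Lemma 2.2 with the clipping of Gaussian vectors used in [11]. The example for the lower bound is of the kind introduced in [23].

**Theorem 4.1** *For every $n$ and every $H$ with at most $p$ positive eigenvalues,*

$$\mu(H)\le\nu(H)\le\kappa(p)\,\mu(H).$$

*Moreover, as $p\to\infty$ there are such matrices with $\nu(H)\ge(2-o(1))\ln p\cdot\mu(H)>0$.*

*Proof.* The first inequality follows by taking $X=yy^T$.

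For the second, let $h(s)=\max\{-\tau,\min\{s,\tau\}\}$ with $\tau=\sqrt{2\ln(p+1)}$. For a standard Gaussian variable $Z$, integration by parts and the usual tail bound give

$$\beta:=\mathbb E\,Zh(Z)=\Pr(|Z|\le\tau)\ge1-e^{-\tau^2/2}=\frac p{p+1}.$$

Since $h(s)^2\le sh(s)$, we also have $\mathbb E\,h(Z)^2\le\beta$.

Let $X$ be feasible for $\nu(H)$, let $z$ be a centered Gaussian vector with covariance $X$, and let $s_i=\sqrt{X_{ii}}$. Define $\xi_i=s_ih(z_i/s_i)/\beta$, with $\xi_i=0$ if $s_i=0$.

By the choice of $\beta$, the variable $\xi_i-z_i$ is uncorrelated with $z_i$. It is a function of $z_i$, and $\mathbb E(z_j\mid z_i)$ is a multiple of $z_i$, so it is uncorrelated with every $z_j$. Hence

$$\Sigma-X=\mathbb E(\xi-z)(\xi-z)^T\succeq O,\qquad(\Sigma-X)_{ii}\le\frac1\beta-1\le\frac1p .$$

Apply Lemma 2.2 with the norm $|\cdot|_\infty$ and $\delta=\mu(H)$. Here $\sigma^2$ is the largest diagonal entry of $\Sigma-X$, so $\sigma\sqrt p\le1$. Also $|\xi|_\infty\le\tau/\beta\le(1+1/p)\tau$. This gives $-H\bullet X\le\kappa(p)\mu(H)$.

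For the lower bound fix $\varepsilon\in(0,1)$, and let $n=p$ and $d=\lceil\ln^2p\rceil$. Let $a_1,\dots,a_p$ be independent standard Gaussian vectors in $\mathbb R^d$. With probability tending to one, $\max_i|a_i|^2\le(1+\varepsilon)d$. For a fixed unit vector $w$ and large $p$,

$$\Pr\left(\max_i|a_i^Tw|^2<(2-\varepsilon)\ln p\right)\le\exp(-p^{\varepsilon/3}).$$

The unit sphere has a $1/d$-net with at most $(3d)^d$ points. By a union bound over this net, with probability tending to one $\max_i|a_i^Tw|\ge\sqrt{(2-\varepsilon)\ln p}-o(1)$ for all unit vectors $w$. We rescale and let $\varepsilon$ tend to zero slowly. This yields a $p\times d$ matrix $A$, with rows of length at most one, such that

$$|Aw|_\infty^2\ge(2-o(1))\frac{\ln p}d\,|w|^2\qquad\forall\,w\in\mathbb R^d .$$

Let $H=K(I-AA^+)-(A^+)^TA^+$ with $K>0$. The matrix $X=AA^T$ is feasible for $\nu(H)$, and $-H\bullet X=d$. By compactness, as $K\to\infty$ the value $\mu(H)$ tends to $\max\{|w|^2:|Aw|_\infty\le1\}$. So for large $K$ we have $0<\mu(H)\le d/((2-o(1))\ln p)$. □

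We now turn this inequality into an underestimator. Recall that a zonotope is an affine image of a box.

**Theorem 4.2** *If $P$ is a zonotope, then $f$ has a convex quadratic underestimator with $\operatorname{err}(g)\le\kappa(p)\gamma$. For $P=B$ it can be taken of the form*

$$g(x)=f(x)-\sum_{i=1}^n\alpha_i(1-x_i^2),\qquad\alpha\ge0,\quad\sum_{i=1}^n\alpha_i=\nu(H).\tag{5}$$

*Conversely, for every large $p$ there is a quadratic function over a box, with at most $p$ positive eigenvalues, for which every convex quadratic underestimator has $\operatorname{err}(g)\ge\frac14\ln p\cdot\gamma>0$.*

*Proof.* By semidefinite duality,

$$\nu(H)=\min\Big\{\sum_i\alpha_i:\ \alpha\ge0,\ H+\operatorname{Diag}(\alpha)\succeq O\Big\}.$$

For an optimal $\alpha$, the function (5) is a convex underestimator with error $\nu(H)$. Over $B$ we have $\delta=4\mu(H)$, so $\mu(H)\le\gamma\le2\mu(H)$ by Lemma 2.1. Theorem 4.1 gives the claim for boxes.

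Let $P=\{x_0+Zs:|s|_\infty\le1\}$. The matrix $Z^THZ$ has at most $p$ positive eigenvalues, and $\mu(Z^THZ)=\delta/4\le\gamma$. Take an optimal $\alpha$ for this matrix and set $G(u)=\min\{\sum_i\alpha_is_i^2:Zs=u\}$. This is a quadratic form with $\psi+G\ge0$, and $0\le G\le\sum_i\alpha_i$ over $P-x_0$. So $g(x)=f(x)+G(x-x_0)-\sum_i\alpha_i$ has the required properties.

For the converse, take $H$ and $X=AA^T$ from the last part of the previous proof. Given $g$, write $H=S+R$ as in Lemma 2.1. Then $|y^TRy|\le\operatorname{err}(g)$ over $B$, and by polarization $|y^TRy'|\le2\operatorname{err}(g)$ for $y,y'\in B$.

Grothendieck's inequality states that $|R\bullet X|\le K_G\max_{y,y'\in B}y^TRy'$ whenever $X$ is the Gram matrix of vectors of length at most one, where $K_G<1.79$ [17]. Therefore

$$d=-H\bullet X\le-R\bullet X\le2K_G\operatorname{err}(g).$$

On the other hand, $\gamma\le2\mu(H)\le(1+o(1))d/\ln p$. □

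In [20] underestimators are compared through the volume between them and the function. Over boxes this criterion also admits a bound independent of the dimension.

**Theorem 4.3** *The convex underestimator (5) satisfies*

$$\int_B(f-g)\le22\,(p+1)^2\kappa(p)\int_B(f-CE_{f,B}).$$

*Conversely, for every $p$ there is a quadratic function over a box, with $p$ positive eigenvalues, for which the ratio of the two integrals is at least $p^2/6$ for every convex quadratic underestimator $g$.*

*Proof.* Let $y\in B$ attain $\mu(H)$. Call a set of indices *removable* if there is a vector $y'$ vanishing on it, with $|y'|_\infty\le2$ and $\psi(y')\le\psi(y)$.

We claim that among any $p+2$ disjoint sets of indices at least one is removable. Let $y^k$ agree with $y$ on the $k$-th set and vanish elsewhere, and let $v(a)=\sum_ka_ky^k$ for $a\in\mathbb R^{p+2}$. The form $\psi(v(a))$ has at most $p$ positive eigenvalues, so it is nonpositive on a two-dimensional subspace. That subspace contains some $a\ne0$ with $y^THv(a)=0$. Scale it so that $a_k=1=|a|_\infty$ for some $k$. Then $y'=y-v(a)$ shows that the $k$-th set is removable.

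Let $x$ be uniform in $B$ and let $m=2(p+1)$. Consider the sets

$$J_k=\{i:\ (k-1)/m\le1-|x_i|<k/m\},\qquad k=1,\dots,m.$$

By the claim, at least half of them are removable. They all have the same distribution, so $J_1$ is removable with probability at least $1/2$. In that case $x\pm y'/(2m)\in B$, and (1) gives $f(x)-CE_{f,B}(x)\ge\mu(H)/(4m^2)$.

Thus the mean error of the envelope is at least $\mu(H)/(32(p+1)^2)$. The mean error of (5) is $\frac23\nu(H)\le\frac23\kappa(p)\mu(H)$, and the first statement follows.

For the converse let $n=p+1$, let $e$ be the vector of ones, and let $\bar x=e^Tx/n$. Take $f(x)=K|x-\bar xe|^2-\bar x^2$ with $K>0$.

An optimal $\xi$ in (1) has mean squared distance at most $4/K$ from the line $x+\mathbb Re$. By weak compactness, as $K\to\infty$ the value (1) decreases to its maximum over random points of that line, which is $(1-\max_ix_i)(1+\min_ix_i)$. Hence the mean error of the envelope tends to $4/((n+1)(n+2))$.

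Now let $g$ be any convex quadratic underestimator, and let $R$ be the matrix of the quadratic part of $r=f-g$. We have $e^TRe\le\psi(e)=-1$, so $r(e)+r(-e)\ge0$ forces $r(0)\ge1$. Averaging $r$ over the vertices of $B$ gives $r(0)+\operatorname{tr}R\ge0$. So the mean of $r$ over $B$, which is $r(0)+\frac13\operatorname{tr}R$, is at least $2/3$. For large $K$ the ratio exceeds $p^2/6$. □

## 5 Quadratic Convex Underestimators in barycentric coordinates

Let $V$ be the matrix with columns $v_1,\dots,v_t$, and let $\Delta_t$ be the unit simplex in $\mathbb R^t$. Following [20], a QCU is an underestimator of $f$ over $P$ of the form

$$g(x)=\min\{q(\lambda):\ V\lambda=x,\ \lambda\in\Delta_t\},\tag{6}$$

where $q$ is a convex quadratic function. Such a function $g$ is convex. Every convex quadratic underestimator is a QCU, and the two classes coincide when $P$ is a simplex.

Let $F$ be the matrix with entries $F_{ij}=(v_i-v_1)^TH(v_j-v_1)$. It has at most $p$ positive eigenvalues, and $f(V\lambda)=\lambda^TF\lambda+\ell(\lambda)$ over $\Delta_t$ for an affine function $\ell$. Consider the semidefinite program

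$$\eta=\min\{|F-S|_\infty:\ S\succeq O\}.\tag{7}$$

For an optimal $S$ we take $q(\lambda)=\lambda^TS\lambda+\ell(\lambda)-\eta$. Over $\Delta_t$ we then have

$$f(V\lambda)-q(\lambda)=\lambda^T(F-S+\eta\,ee^T)\lambda,$$

and the matrix on the right has entries in $[0,2\eta]$. So (6) is a QCU with error at most $2\eta$. It satisfies the constraints of the semidefinite program (9) of [20], and only the objective is different. We show that it beats the lower bound of Theorem 3.2 for large $p$.

**Theorem 5.1** *For every even $m\ge2$, the QCU obtained from (7) satisfies*

$$\operatorname{err}(g)\le8\left(18\cdot6^m+\frac{(1+\sqrt p)^2}{m^2}\right)\gamma .$$

*In particular, $\operatorname{err}(g)\le C\,\dfrac p{\ln^2p}\,\gamma$ for all $p\ge2$, where $C$ is an absolute constant.*

*Proof.* Let $\delta\le4\gamma$ be as in Lemma 2.1. Since $\sum_iy_i(v_i-v_1)\in|y|_1(P-P)$, we have $y^TFy\ge-\delta|y|_1^2$ for all $y\in\mathbb R^t$. By duality,

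$$\eta=\max\{-F\bullet Y:\ Y\succeq O,\ |Y|_1\le1\}.$$

Take $Y\succeq O$ with $|Y|_1=1$, and put $w_i=\sum_j|Y_{ij}|$. After passing to a principal submatrix we may assume that all $w_i$ are positive. Define

$$W=\operatorname{Diag}(w),\qquad Z=YW^{-1},\qquad\tilde Y=W^{-1/2}YW^{-1/2}.$$

Then $|Zy|_1\le|y|_1$ for all $y$. The semidefinite matrix $\tilde Y$ is similar to $Z$, so its eigenvalues lie in $[0,1]$.

Let $T_j$ be the Chebyshev polynomials of the first kind, and let

$$r(s)=\frac{1-T_m(1-2s)}{2m^2}.$$

On $[0,1]$ we have $0\le r\le1/m^2$. Moreover, $T_m(x)\ge1+m^2(x-1)$ for all real $x$. This follows from $|T_m'|\le m^2$ on $[-1,1]$, from convexity for $x\ge1$, and from $T_m\ge1$ for $x\le-1$. So $s-r(s)$ is nonnegative on the real line, and

$$s=\varphi_1(s)^2+\varphi_2(s)^2+r(s)$$

for polynomials $\varphi_1,\varphi_2$ of degree at most $m/2$, with $|\varphi_l|\le1$ on $[0,1]$. We evaluate this identity at $\tilde Y$ and multiply on both sides by $W^{1/2}$:

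$$Y=\sum_{l=1}^2\sum_iw_i\,(\varphi_l(Z)e_i)(\varphi_l(Z)e_i)^T+X,\qquad O\preceq X\preceq W/m^2.\tag{8}$$

The coefficients of $\varphi_l$ in the basis $T_j(1-2s)$ have absolute value at most 2. The absolute values of the monomial coefficients of $T_j(1-2s)$ add up to $T_j(3)\le6^j$. Hence $|\varphi_l(Z)e_i|_1\le3\cdot6^{m/2}$, and the double sum in (8) contributes at most $18\cdot6^m\delta$ to $-F\bullet Y$.

For the last term, apply Lemma 2.2 to $F$, with the norm $|\cdot|_1$ and with $\xi=e_i/m$ with probability $w_i$. It gives $-F\bullet X\le\delta(1+\sqrt p)^2/m^2$. This proves the first statement. For the second take $m=2\lceil(\ln p)/8\rceil$, so that $6^m\le36\sqrt p$. □

It remains to prove that no more than a power of $\log p$ can be gained. We first construct a matrix which is nearly semidefinite on sparse vectors, but has negative inner product with a sparse semidefinite matrix. We then reduce its number of positive eigenvalues by a random projection.

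The idea of transferring a semidefinite kernel from a tree to a graph of large girth is used in [10]. Our kernel is a spherical function of the tree [14], chosen just outside its spectrum so that the matrix has small operator norm.

**Lemma 5.1** *For every large integer $L$ there are symmetric matrices $F$ and $Y$ of order $n$, with $\ln n=O(L^{11})$, such that:*

1. *$|F|\le b:=6(L+1)^3$;*
2. *$Y\succeq O$, $\ \operatorname{tr}Y=2\sqrt2\,n$, $\ |Y|_1\le6n$ and $F\bullet Y\le-\sqrt2\,n/L^2$;*
3. *$y^TFy\ge-O(L^{-3})\,|y|^2-O(L^32^{-L/2})\,|y|_1^2$ for all $y\in\mathbb R^n$.*

*All the implied constants are absolute.*

*Proof.* **The graph.** For every $\ell$ there are 3-regular graphs of girth at least $\ell$ with $2^{O(\ell)}$ vertices [13]. Passing to the bipartite double cover, we get a bipartite one with girth at least $L^{11}$ and $n=2^{O(L^{11})}$ vertices. By [21], the edges of any 3-regular bipartite graph can be given signs so that the signed adjacency matrix $A$ has $|A|\le2\sqrt2$. We set $Y=2\sqrt2\,I-A$.

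Define polynomials by

$$N_0=1,\quad N_1=s,\quad N_2=s^2-3,\quad N_{j+1}=sN_j-2N_{j-1}\quad(j\ge2).$$

An entry of $N_j(A)$ is the sum of the signs of the non-backtracking walks of length $j$ between the corresponding vertices. In terms of the Chebyshev polynomials of the second kind, with $U_{-1}=0$,

$$N_j(2\sqrt2\,x)=2^{j/2}\left(U_j(x)-\tfrac12U_{j-2}(x)\right)\qquad(j\ge1).\tag{9}$$

Let $\theta=2\sqrt2\cosh(1/L)\le3$. Put $\phi_0=1$ and $\phi_j=N_j(\theta)/(3\cdot2^{j-1})$ for $j\ge1$. Then $\phi_1=\theta/3$ and $2\phi_{j+1}=\theta\phi_j-\phi_{j-1}$ for $j\ge1$. We define

$$\Phi=\sum_{j=0}^L\phi_jN_j,\qquad F=\Phi(A).$$

By (9), $|N_j|\le2(j+1)2^{j/2}$ on $[-2\sqrt2,2\sqrt2]$, and

$$|\phi_j|\le(j+1)\,e^{j/L}\,2^{-j/2}.\tag{10}$$

Hence $|\Phi|\le b$ on that interval, which proves Point 1. Because of the girth, $F_{ii}=1$, and $F_{ii'}=\phi_1A_{ii'}$ for adjacent $i,i'$. So $F\bullet Y=n(2\sqrt2-\theta)\le-\sqrt2\,n/L^2$, which proves Point 2.

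**The kernel on the tree.** We check that $\phi_{d(i,i')}$ is a positive semidefinite kernel on the infinite 3-regular tree, where $d$ is the graph distance. Give two adjacent vertices unit vectors with inner product $\phi_1$.

Suppose that a vertex $v$ and exactly one of its neighbors, $u$, have received vectors $x_v$ and $x_u$. Give the other two neighbors the vectors $\frac12(\theta x_v-x_u)\pm z$. Here $z$ is orthogonal to all earlier vectors, and its length makes the new vectors have unit length. This is possible since $|\theta x_v-x_u|^2=\theta^2/3+1\le4$.

The new vectors have inner product $\phi_1$ with $x_v$ and $(\theta^2-3)/6=\phi_2$ with each other. With the vector of an earlier vertex at distance $j\ge1$ from $v$, their inner product is $\frac12(\theta\phi_j-\phi_{j-1})=\phi_{j+1}$. By induction the kernel is a Gram matrix.

**Localization.** Let $y$ be supported on a set $J$ of at most $k=2^L$ vertices. We split it into pieces supported on trees, by the usual device of a slowly varying partition of unity. Let $\beta=L^{-9}$. For each vertex $i$ define $w(i),\chi(i)\in\mathbb R^J$ by

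$$w_a(i)=\max\left\{0,\ (1+\beta)^{-d(a,i)}-\frac1{2\sqrt k}\right\},\qquad\chi(i)=\frac{w(i)}{\max\{|w(i)|,1/2\}}.$$

Then $|\chi(i)|\le1$, with equality for $i\in J$. For adjacent $i,i'$ we have $|w(i)-w(i')|\le\beta(|w(i)|+1/2)$, and therefore

$$|\chi(i)-\chi(i')|\le\frac{2|w(i)-w(i')|}{\max\{|w(i)|,1/2\}}\le4\beta.\tag{11}$$

For $a\in J$, let $y^a$ be the vector with entries $\chi_a(i)y_i$. It is supported within distance $O(L^{10})$ of $a$. For large $L$, the ball around $a$ whose radius is larger by $L$ induces a tree.

On a tree the edge signs can be removed by changing the signs of vertices. Up to this change, $F$ agrees on the support of $y^a$ with the tree kernel, except that entries at tree distance greater than $L$ are replaced by zero. By (10), those entries of the kernel are $O(L2^{-L/2})$. Also

$$\sum_a|y^a|_1^2=\Big|\sum_i|y_i|\chi(i)\Big|^2\le|y|_1^2.$$

We conclude that

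$$\sum_{a\in J}(y^a)^TFy^a\ge-O(L2^{-L/2})\,|y|_1^2.\tag{12}$$

Next we compare the left-hand side of (12) with $y^TFy$. Let $K$ be the linear map which sends $x\in\mathbb R^n$ to the family of vectors $(\chi_a(i)x_i)_i$, $a\in J$. Then $|K|\le1$ and $K^TKy=y$. Let $\hat A$ be block diagonal, with one copy of $A$ for each $a\in J$. We have

$$\sum_a(y^a)^TFy^a-y^TFy=(Ky)^T\left[\Phi(\hat A)K-K\Phi(A)\right]y.\tag{13}$$

By (11) and 3-regularity, $|\hat AK-KA|\le12\beta$. Put $M=A/(2\sqrt2)$, $\hat M=\hat A/(2\sqrt2)$ and $D_j=T_j(\hat M)K-KT_j(M)$. The Chebyshev recurrence gives $D_{j+1}=2\hat MD_j-D_{j-1}+2D_1T_j(M)$, whose solution is

$$D_j=U_{j-1}(\hat M)D_1+2\sum_{l=1}^{j-1}U_{j-1-l}(\hat M)D_1T_l(M).$$

Hence $|D_j|\le j^2|D_1|\le12\beta j^2$. The Chebyshev coefficients of $\Phi(2\sqrt2\,x)$ are at most $2b$ in absolute value. So the matrix in brackets in (13) has norm $O(bL^3\beta)=O(L^{-3})$. Together with (12), this proves Point 3 for vectors with at most $k$ nonzero entries.

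For a general $y$, let $y'$ keep its $k$ entries of largest absolute value. Then $|y-y'|\le|y|_1/\sqrt k$, so

$$|y^TFy-y'^TFy'|\le2b\,2^{-L/2}|y|_1^2.$$

Point 3 follows. □

For the random projection we use the matrix deviation inequality [18]. Let $G$ be a $p\times n$ matrix with independent $N(0,1/p)$ entries, let $z$ be a standard Gaussian vector, and let $T\subset\mathbb R^n$ be bounded. Then, for an absolute constant $C$,

$$\mathbb E\sup_{x\in T}\big|\,|Gx|-|x|\,\big|\le\frac C{\sqrt p}\ \mathbb E\sup_{x\in T}|z^Tx|.\tag{14}$$

**Theorem 5.2** *There is an absolute constant $c_2>0$ with the following property. For every large $p$ there are a simplex $P$ and a quadratic function $f$ with at most $p$ positive eigenvalues, such that every QCU of $f$ over $P$ satisfies*

$$\operatorname{err}(g)\ge c_2\,\frac p{\ln^{21}p}\,\gamma>0 .$$

*Proof.* Let $L=\lceil2\log_2p\rceil$, and take $F$, $Y$, $n$ and $b$ from Lemma 5.1. Put $\varepsilon=1/(10L^2)$ and $Q=F+(b+\varepsilon)I$, so that $O\preceq Q\preceq3bI$. With $G$ as in (14), define

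$$H=Q^{1/2}G^TGQ^{1/2}-bI .$$

The first term has rank at most $p$, so $H$ has at most $p$ positive eigenvalues.

Apply (14) to $T=\{Q^{1/2}y:|y|_1\le1\}$, for which the expectation on the right is at most $\sqrt{6b\ln(2n)}$. By Markov's inequality and homogeneity, with probability at least $3/4$,

$$|GQ^{1/2}y|\ge|Q^{1/2}y|-\rho\,|y|_1\quad\forall\,y,\qquad\text{where }\rho^2=O(L^{14}/p).$$

On this event,

$$y^THy\ \ge\ y^TFy+\varepsilon|y|^2-2\sqrt{3b}\,\rho\,|y|\,|y|_1\ \ge\ y^TFy+\frac\varepsilon2|y|^2-\frac{6b\rho^2}\varepsilon|y|_1^2 .$$

For large $L$, the term $\frac\varepsilon2|y|^2$ absorbs the first error term in Point 3 of Lemma 5.1. Since $2^{-L/2}\le1/p$, we get

$$y^THy\ge-O(L^{19}/p)\,|y|_1^2\qquad\forall\,y.\tag{15}$$

The random variable $H\bullet Y$ has mean $(F+\varepsilon I)\bullet Y\le-n/L^2$. Its variance is

$$\frac2p\operatorname{tr}\big[(Q^{1/2}YQ^{1/2})^2\big]\le\frac2p(Q\bullet Y)^2=O(L^6n^2/p).$$

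By Chebyshev's inequality, for large $p$ we can therefore fix $G$ so that both (15) and $H\bullet Y\le-n/(2L^2)$ hold.

Let $P=\operatorname{conv}\{0,e_1,\dots,e_n\}$ and $f(x)=x^THx$. This function is not convex, so $\gamma>0$. Every $u\in P-P$ has $|u|_1\le2$, so (15) and Lemma 2.1 give $\gamma=O(L^{19}/p)$.

Since $P$ is a simplex, a QCU $g$ is a convex quadratic function of $x$. Write $H=S+R$ as in Lemma 2.1. The vectors $e_i$ and $e_i-e_j$ belong to $P-P$, so $|R|_\infty\le6\operatorname{err}(g)$. Hence

$$\frac n{2L^2}\le-H\bullet Y\le-R\bullet Y\le36\,n\operatorname{err}(g).$$

Thus $\operatorname{err}(g)\ge1/(72L^2)$, and the result follows. □

## 6 Conclusions

For quadratic functions, the maximum error of the best convex quadratic underestimator exceeds that of the convex envelope by a factor bounded only in terms of the number $p$ of convex directions. In Section 3 we found that the worst-case factor over general polytopes has order $p$. In Section 4 we found that over boxes it has order $\log p$, by replacing the dimension with $p$ in the classical semidefinite approximation bound. We also bounded the ratio of error volumes over boxes independently of the dimension. In Section 5 we showed that the barycentric construction of Locatelli and Schoen improves the worst case over polytopes by a factor of order at least $\log^2p$, and at most a fixed power of $\log p$. Two logarithmic gaps remain open: the exact power in Section 5, and the factor $\log p$ between the two bounds of Theorem 4.3.
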